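# One looped layer suffices for path queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped language model can consult the same stored facts many times in one forward pass. Eyuboglu et al. (2024) proved that a looped mixture-of-experts (MoE) model answers $q$-hop path queries over $T$ stored triples with $\mathcal O(T\log c+\log^2 c)$ parameters and $\mathcal O(q^2\sqrt T\log c+q\log^2 c)$ FLOPs, where $c$ is the vocabulary size. Their proof assembles five primitives into a block of thirteen layers. We give a short, self-contained proof that loops a single layer, with the same architecture and input encoding. Attention and its residual connection together act as a negated shift, and the MoE is a lookup table. Correctness follows by tracking one row in each iteration, so no flags, variable substitution or clean-up layers are needed. The proof covers every matching graph and every assignment of binary codes to tokens.

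## 1. Introduction

Answering a multi-hop question means retrieving one fact and using it as the key for the next. A model that shares its weights across layers can serve all of these retrievals from one copy of its knowledge. The main theorem of Eyuboglu et al. (2024, Theorem 5.3, restated as Theorem B.14) makes this precise: the size of a looped-MoE model need not grow with the number of hops.

Their proof builds a small query engine. It looks up triples, flags the successful lookups, substitutes the results for variables, and clears its scratch space. Further layers undo the residual connections and carry negative numbers through the ReLU. *How much of this machinery does the theorem need?*

Three observations let us dispense with all of it except the lookup.

1. *Attention can cancel its own residual.* If row $i$ attends equally to rows $i-1$ and $i$, and values are scaled by $-2$, then its content $a_i$ becomes
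$$a_i-2\cdot\frac{a_{i-1}+a_i}{2}=-a_{i-1}.$$
2. *The table can cancel the other residual.* We store the triple $(h,r,t)$ as the entry $(-h,r)\mapsto h+t$. Adding this output to the residual $-h$ leaves $t$.
3. *Only one row matters at a time.* Hop $\ell$ takes place in row $\ell$ during iteration $\ell$. Lookups in the other rows may return anything, so failed lookups need not be detected or repaired.

This paper contributes:

- A proof of the theorem from two primitives and one induction, using a single looped layer.
- A linear router that gives each expert at most $\lceil\sqrt T\rceil$ triples, whatever the graph and the token codes.

The one-neuron-per-triple table and the idea of using about $\sqrt T$ experts are retained from the original proof. Appendix A discusses this and other earlier work.

## 2. Preliminaries

We use the architecture of Eyuboglu et al. (2024, Appendix B.2), with the ReLU non-linearity that their constructions use. A hidden state is a matrix $x\in\mathbb R^{N\times d}$, and vectors are rows. Attention is

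$$\mathrm{Attn}(x)=\mathrm{softmax}\Big(\tfrac1{\sqrt d}(xQ)(xK)^\top+B\Big)\,xV, \tag{1}$$

where $Q,K,V\in\mathbb R^{d\times d}$. As in their model, the positional bias $B\in\mathbb R^{N\times N}$ is set by a hyperparameter and is excluded from the parameter count.

A *gated linear unit* (GLU) of width $s$ maps a row $y$ to

$$\big(\mathrm{ReLU}(yW^{\rm in}+b^1)\odot(yW^{\rm gate}+b^2)\big)W^{\rm out}, \tag{2}$$

where $W^{\rm in},W^{\rm gate}\in\mathbb R^{d\times s}$, $W^{\rm out}\in\mathbb R^{s\times d}$ and $b^1,b^2\in\mathbb R^s$.

## 3. Looped-MoE Models

**Mixture-of-experts.** An MoE (Shazeer et al., 2017) consists of $m$ GLUs, called *experts*, and a router $W^{\rm switch}\in\mathbb R^{d\times m}$ with no bias. Like the original proof, we use top-1 routing: a row $y$ is processed by the expert with the largest score in $yW^{\rm switch}$. Ties may be broken arbitrarily.

**Looped layers.** A layer, with both of its residual connections, computes

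$$y=x+\mathrm{Attn}(x),\qquad \mathrm{Layer}(x)=y+\mathrm{MoE}(y). \tag{3}$$

A looped model (Dehghani et al., 2019) repeats one block of layers with shared weights. Our block has one layer.

## 4. Knowledge Graphs and Path Queries

**Knowledge graphs.** A *matching graph* $\mathcal G(E,R,T)$ has $E$ entities and $R$ relations, each of which permutes the entities. Its $T=ER$ triples are the $(h,r,t)$ with $t=r(h)$.

**Queries.** A $q$-hop *path query* gives an entity $e_0$ and relations $r_1,\dots,r_q$. Its answer is $e_q$, where $e_\ell=r_\ell(e_{\ell-1})$.

**Encoding.** Let $n=\lceil\log_2c\rceil$. The $c$ tokens have distinct, otherwise arbitrary, codes in $\{\pm1\}^n$. We identify a token with its code. Following Eyuboglu et al. (2024, Appendix B.3), the input lists the hops in order, one per row, in five blocks of width $n$:

$$u=\begin{pmatrix}e_0&r_1&v_1&0&0\\ v_1&r_2&v_2&0&0\\ &&\vdots\\ v_{q-1}&r_q&v_q&0&0\end{pmatrix}. \tag{4}$$

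Thus $N=q$ and $d=5n$. The $v_i$ are variable tokens, which our construction does not need.

**Evaluation.** The model's answer is the token whose zero-padded code is nearest to the last output row. FLOPs are the arithmetic operations used to evaluate the whole forward pass, including attention and routing.

## 5. Bounds on Model Size for Path Queries

The following statement contains the main theorem of Eyuboglu et al. (2024). All proofs are in Appendix B.

**Theorem 5.1.** *Let $\mathcal G(E,R,T)$ be a matching graph and let $q\ge1$. There is one layer of the form (3), with $\mathcal O(T\log c+\log^2c)$ parameters, that answers every $q$-hop path query over $\mathcal G$ when looped $q$ times. The forward pass takes $\mathcal O(q^2\sqrt T\log c)$ FLOPs. The parameters are integers of $\mathcal O(\log c)$ bits and do not depend on $q$.*

The layer changes only the first block of each row. The relations stay in place while the current entity moves past them, as in Table 1.

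| | Input | Iteration 1 | Iteration 2 | Iteration 3 |
|---|---|---|---|---|
| Row 1 (holds $r_1$) | $e_0$ | $-e_0\to e_1$ | $*$ | $*$ |
| Row 2 (holds $r_2$) | $*$ | $*$ | $-e_1\to e_2$ | $*$ |
| Row 3 (holds $r_3$) | $*$ | $*$ | $*$ | $-e_2\to e_3$ |

*Table 1.* **The first block during a three-hop query.** Each arrow leads from the value after attention to the value after the MoE. Starred values are irrelevant.

Untying the same construction gives an upper bound for *standard* models, which have one GLU per layer and no shared weights.

**Corollary 5.2.** *A standard model with $q$ layers and $\mathcal O(qT\log c)$ nonzero parameters answers every $q$-hop path query over $\mathcal G$ in $\mathcal O(q^2T\log c)$ FLOPs.*

## 6. Conclusion

The looped-MoE bound for path queries follows from a shift and a table. A path query already lists its hops in the order in which they must be executed, so position can do the work of variable substitution. Like the original theorem, ours concerns what a model can represent and makes no claim about training. We do not address the separate, conditional lower bound of Eyuboglu et al. for standard models.

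## A. Extended Related Work

**The original proof.** The only earlier proof of the theorem that we know is that of Eyuboglu et al. (2024). They first implement `KeepNegatives`, `NoResidual` and `InvertColumn`. From these they build a four-layer `lookup` and a nine-layer `substitute` (their B.6–B.12). We keep the matching neurons of their Proposition B.10 and the square-root split of their Proposition B.11. The three auxiliary primitives disappear, and one attention head with fixed weights replaces `substitute`.

Our router also differs. Theirs reads a prefix of the head entity's code, so its balance depends on the codes. It also sends all $R$ triples with a given head to one expert, which is more than $\sqrt T$ when $R>E$. Proposition B.2 below has neither limitation.

**Multi-hop recall.** The closest later construction is that of Ravfogel et al. (2026, Theorem 4.3), in which one active token fetches a relation and performs a table lookup at each of $q$ layers. Its embedding dimension grows with $q$ and its table is dense, so it gives neither bound of Theorem 5.1.

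Advancing one position per layer is the usual sequential simulation of an automaton (see Liu et al., 2023). Wang et al. (2026) observe this schedule in trained looped models, and find that attention to the current and preceding positions suffices. Massoli et al. (2026) likewise find each intermediate entity at the position of the relation that produces it.

**Attention constructions.** Averaging with zero query and key matrices is standard (Yang et al., 2025). Tong et al. (2026, Appendix B.2) also let an attention block subtract an old working vector from the residual stream, in a construction for multi-hop retrieval from context.

**Memorization and routing.** The view of an MLP as a key-value table is familiar from Geva et al. (2021). Jelassi et al. (2024) prove MoE memorization bounds for random inputs, and Wong et al. (2026) study load balance for low-rank routers in a Gaussian model. Our router adapts the idea of projecting the data and grouping consecutive points, used for ReLU networks by Vardi et al. (2022). Its scores come from the classical correspondence between cells of a hyperplane arrangement and vertices of a zonotope (Ziegler, 1995, Chapter 7).

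## B. Theoretical Analysis

### B.1. Summary of results

Appendix B.2 implements `shift` with attention and `lookup` with an MoE. Appendix B.3 puts them in one layer and proves the bounds. No outside results are used.

### B.2. Primitives

For $\varepsilon\in(0,1)$, take

$$Q=K=0,\qquad V=\begin{pmatrix}-2I_n&0\\0&0\end{pmatrix},\qquad B[i,j]=\begin{cases}0&\text{if } j\in\{i-1,i\},\\ \ln\varepsilon&\text{otherwise.}\end{cases} \tag{5}$$

The hyperparameter $\varepsilon$ serves only to keep $B$ finite. A reader who allows attention masks can set $\varepsilon=0$, and every error term below vanishes.

**Proposition B.1** (`shift`). *Let the rows of $x$ have first blocks $a_1,\dots,a_q$, and put $a_0=a_1$. Under (5), the map $x\mapsto x+\mathrm{Attn}(x)$ replaces $a_i$ by $-a_{i-1}$, up to an error of norm at most $4\varepsilon q\max_j\|a_j\|$. It leaves the other blocks unchanged and takes $\mathcal O(qn)$ FLOPs.*

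*Proof.* Before normalization, row $i$ puts weight $\varepsilon$ on every row. It puts an additional $1-\varepsilon$ on itself and on its predecessor, if it has one. Writing $\bar a=\frac1q\sum_{j=1}^q a_j$, its new first block is therefore

$$a_i-2\Big((1-\delta_i)\,\frac{a_{i-1}+a_i}{2}+\delta_i\,\bar a\Big)=-a_{i-1}+\delta_i\,(a_{i-1}+a_i-2\bar a),$$

where

$$\delta_i=\frac{\varepsilon q}{\varepsilon q+(1-\varepsilon)\min(i,2)}\le\varepsilon q.$$

This gives the error bound. Once $\bar a$ has been computed, the formula costs $\mathcal O(n)$ operations per row. The other blocks are unchanged by the choice of $V$. □

**Proposition B.2** (`lookup`). *Let $Z\subseteq\{\pm1\}^{2n}$ be a set of $T$ keys, let $f:Z\to\mathbb R^n$, and put $s=\lceil\sqrt T\rceil$. There is an MoE $F:\mathbb R^{2n}\to\mathbb R^n$, with at most $2s$ experts of width $s$, that agrees with $f$ on $Z$ and is continuous at every key.*

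*Proof.* We build the router and then the experts.

1. **Router.** Consider the linear map $p(y)=\big(y_1,\ \sum_{i=1}^{2n}2^iy_i\big)$. By uniqueness of binary expansions, it sends the keys to distinct points of $\{\pm1\}\times2\mathbb Z$. These lie on distinct rays from the origin. List them counterclockwise and split the list into at most $s$ consecutive groups of size at most $s$.

   If $(\alpha,\beta)$ is the last point of a group, draw the line through the origin and $(\alpha,\beta+\alpha)$. This line passes between that point and the next in cyclic order. It contains no point of $p(Z)$, since its slope is odd. The lines thus cut the plane into at most $2s$ open sectors, each containing at most $s$ points of $p(Z)$.

   Write the $k$th line as $L_k=0$, where $L_k(p)=p_2-\theta_kp_1$ and $\theta_k$ is its slope. Give each sector $C$ an expert with the linear score
   $$\sum_k\sigma_k(C)\,L_k(p(y)),$$
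   where $\sigma_k(C)\in\{\pm1\}$ is the sign of $L_k$ on $C$. If $p(y)\in C$, this score equals $\sum_k|L_k(p(y))|$. Every other sector differs from $C$ in some sign and scores strictly less. Hence expert $C$ is selected on the whole open set $p^{-1}(C)$.

2. **Experts.** Let expert $C$ compute
   $$y\mapsto\sum_{z\in Z:\ p(z)\in C}\mathrm{ReLU}\big(\langle y,z\rangle-2n+1\big)\,f(z). \tag{6}$$
   This is a GLU with $W^{\rm gate}=0$ and $b^2=\mathbf 1$, padded with zero neurons to width $s$. For keys $y$ and $z$, the inner product is $2n$ if $y=z$ and at most $2n-2$ otherwise. So (6) returns $f(y)$ at every key $y$ routed to $C$. Near that key, $F$ coincides with the continuous function (6). □

### B.3. Upper Bounds for Path Queries

*Proof of Theorem 5.1.* Use the attention weights (5). Apply Proposition B.2 to the table

$$f(-h,r)=h+t\qquad\text{for each triple }(h,r,t)\text{ of }\mathcal G,$$

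which is well defined because $h$ and $r$ determine $t$. Pad the MoE's matrices with zeros so that it reads the first two blocks of a row and writes to the first. The layer then changes only first blocks, so row $i$ always holds $r_i$.

**Correctness.** Fix a query and let $\varepsilon\to0$. The hidden states of all $q$ iterations are bounded independently of $\varepsilon$, because attention averages its values and the MoE chooses among finitely many fixed continuous maps. The errors in Proposition B.1 are therefore $o(1)$.

Let $a_i^\ell$ be the first block of row $i$ after $\ell$ iterations, with $a_0^\ell=a_1^\ell$. We claim that

$$a_\ell^\ell=e_\ell+o(1)\qquad(0\le\ell\le q).$$

For $\ell=0$ this holds by (4). Suppose that it holds for $\ell-1$. By Proposition B.1, in iteration $\ell$ the MoE reads $(-e_{\ell-1}+o(1),\ r_\ell)$ in row $\ell$. The limit $(-e_{\ell-1},r_\ell)$ is a key. By Proposition B.2 and the residual connection,

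$$a_\ell^\ell=-e_{\ell-1}+(e_{\ell-1}+e_\ell)+o(1)=e_\ell+o(1).$$

This proves the claim. The nearest zero-padded code to a row depends only on that row's first block, so the last row decodes to $e_q$ for all small $\varepsilon$. There are finitely many $q$-hop queries, so a single $\varepsilon>0$ serves them all.

**Cost.** Attention has $3d^2$ parameters, the router has at most $2sd$, and the experts have $\mathcal O(s^2d)$. The total, zeros included, is $\mathcal O(T\log c+\log^2c)$.

In each iteration, attention takes $\mathcal O(qn)$ FLOPs, and each of the $q$ rows takes $\mathcal O(sd)$ for the router and one expert. The $q$ iterations take $\mathcal O(q^2\sqrt T\log c)$ FLOPs.

Finally, $|\theta_k|<2^{2n+1}$, so every parameter is an integer of magnitude $\mathcal O(s4^n)$. Since $T\le c^2$, each has $\mathcal O(\log c)$ bits. None depends on $q$. □

*Remark.* The FLOP count evaluates attention exactly, by the formula in Proposition B.1. A generic dense attention routine would add $\mathcal O(q^3\log c+q^2\log^2c)$ operations, both here and in the original construction.

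*Proof of Corollary 5.2.* Replace the MoE by a single GLU that takes the sum (6) over all $T$ keys. This map is continuous and agrees with $f$ on the keys, so the correctness argument is unchanged. Stack $q$ copies of the resulting layer. Each has $\mathcal O(Tn)$ nonzero parameters and takes $\mathcal O(qTn)$ FLOPs. □
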